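# Population-Induced Phase Transitions That Survive Constant-Rate Random Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a fixed chemical reaction network can determine its exact population while each of its molecules is turned, at a small constant rate, into a uniformly random species or a blank. Let $A$ be any set of integers decidable from unary input in bounded-error randomized logarithmic space (BPL). We construct a bimolecular network, with specified rational rate constants, that at every sufficiently large population $p$ becomes overwhelmingly red if $p\in A$ and overwhelmingly blue otherwise. It does so with high probability, in polynomial time, from every initial state. No set outside BPL can be realized in this way. It follows that the stationary distributions of one irreducible network can be red at all large prime populations and blue at all large composite ones, and that the large-population behavior of such networks is undecidable. In contrast, only finitely many phase transitions survive if an adversary chooses the products of the faults.

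## 1 Introduction

A molecular program is usually checked at one scale and run at another. Model checkers and simulators examine small populations, and differential equations describe the infinite-population limit over bounded time [13]. Lathrop, Lutz, Lutz, Potter, and Riley [15] showed that both methods can miss *population-induced phase transitions*. Their chemical reaction networks turn blue or red according to how the population $p$ compares with one or two prescribed thresholds. Their motivating question was how sensitive a *real* molecular system can be to its population.

Real systems have faults, and the known mechanisms for exact counting are fragile. The networks of [15] keep each bit of $p$ in a single molecule, and one stray red molecule reverses the verdict of their first network. The simulations of Turing machines in [4, 18] need a unique leader and exact counts. Now suppose that every species turns into every other at a constant rate. After unit time, each species makes up a constant fraction of the solution, and its count fluctuates by about $\sqrt p$. There are no leaders and no tests for zero. One might expect such a system to be unable to tell $p$ from $p+1$, and to settle into a single behavior as $p$ grows.

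In this paper we show that both expectations are false. We consider two faults. A *leak* gives a molecule a uniformly random form, and a *decay* makes it blank. We also let each molecule carry an input label that neither reactions nor faults can change. Our main result, Theorem 6.1, says the following about a predicate on the label counts.

1. If the predicate is in BPL (with counts in unary), then a fixed network decides it in polynomial time, with high probability, at all sufficiently large populations. The network works from every initial state and at all fault rates below a positive threshold. The threshold depends on the network but not on $p$.
2. If the predicate is not in BPL, then no network does this, even without faults.

Thus these faults cost no polynomial-time computational power. Parity, exact majority, and the detection of a single labeled molecule all survive them. When there is only one label, the theorem identifies the possible patterns of population-induced phase transitions, up to finitely many exceptions.

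The closest earlier results concern particular tasks. Alistarh, Dudek, Kosowski, Soloveichik, and Uznański [1] detect a single incorruptible molecule using $\Theta(\log p)$ species, at leak rate $O(1/p)$ per molecule. Leak-tolerant protocols also compare counts that are well separated [2, 3], and approximate majority tolerates constant uniform communication noise [9]. We know of no earlier fixed network that decides parity or exact majority at a constant fault rate. The leaks in [1, 2] may be adversarial, while ours are unbiased. Section 7 shows that some such restriction is necessary.

Our theorem is in the tradition of reliable computation with faulty circuits [19] and cellular automata [11], but a well-mixed solution has no geometry in which to place redundant copies. Related work treats the memory capacity of noisy dynamical systems [8] and the nonconvergence of invariant measures of cellular automata as noise vanishes [16].

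The construction has three parts.

1. *Memory.* Faults shrink two signed concentrations by the same factor, so they leave the ratio nearly fixed. We store $\Theta(\log p)$ digits in such a ratio.
2. *A clock.* We use an oscillator that stalls in the deterministic model and advances only through fluctuations. Its period grows with $p$.
3. *Counting.* Repeated encounters with the same molecule bias certain random signs very slightly. Two such biases have ratio exactly $p$. We amplify both with the same unknown gain and divide.

Several ingredients are borrowed. Our memory cells run the approximate majority dynamics of [5], and they are written in the manner of Goto's parametron [12]. Encoding stacks in the digits of real numbers follows [17], and alternating between two copies of a state follows [7]. Oscillators whose timing depends on the population appear in [10]. Estimating a population by recapture is classical.

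We emphasize that this is a theorem about what is possible. Its polynomial time bound and minimum population are enormous. Also, unlike the results of [15], it uses particular rate constants.

## 2 Chemical Reaction Networks with Faults

A *network* has a finite set $\Sigma$ of *labels* and a finite set $Q$ of *forms*. One form is *blank*, and each form is colored red or blue. A *species* is a pair consisting of a label and a form. There are finitely many *reactions*
$$X_1+X_2\to Y_1+Y_2,$$
where $Y_j$ has the same label as $X_j$. Each reaction has a positive rational rate constant $k$. In a population of $p$ molecules, each ordered pair of distinct molecules of species $X_1,X_2$ undergoes it at rate $k/(p-1)$. This is stochastic mass-action kinetics at fixed concentration.

In addition, each molecule independently suffers two kinds of *faults*.

- At rate $\delta_1$ it *leaks*, taking a uniformly random form.
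- At rate $\delta_2$ it *decays*, taking the blank form.

A *state* lists the counts of all species. Its *census* $\mathbf n=(n_\ell)_{\ell\in\Sigma}$ lists the counts of the labels and never changes. If $\delta_1>0$, the Markov chain on the states with a given census is irreducible. If $|\Sigma|=1$, the census is just $p$.

A network *decides* $A\subseteq\mathbb N^\Sigma$ at given fault rates if there are constants $C,c,p_0>0$ with the following property. For every initial state with population $p\ge p_0$ and every time $t\ge p^C$, with probability at least $1-e^{-p^c}$, at least 99% of the molecules have the correct color at time $t$. The correct color is red if $\mathbf n\in A$ and blue otherwise.

We write $A\in\mathrm{BPL}$ if a randomized Turing machine, given $\mathbf n$ in unary, decides $A$ in logarithmic space and polynomial time with error at most $1/3$.

*Notation.* Throughout, $p$ is large, logarithms have base 2, and
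$$\varepsilon=p^{-0.49}.$$
The letter $c$ denotes positive constants. These and the constants in $O(\cdot)$ may depend on the network. In Sections 2–6 they do not depend on the initial state or on the (bounded) fault rates. A quantity is *negligible* if it is at most $e^{-p^c}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Assertions about trajectories refer to all times up to an arbitrary fixed power of $p$.

Let $X(t)$ be the vector of species fractions, and let $\mathcal L$ be the generator of the chain. Then $\mathcal LX=\Phi(X)+O(1/p)$, where $\Phi$ is the quadratic vector field of the deterministic model, faults included. We use three standard facts, proved in the Appendix.

**Lemma 2.1.**

1. *Let $M$ be the martingale part of an adapted process that changes only at reactions and faults, by $O(1/p)$ each time. W.o.p., $|M(t)-M(s)|\le\varepsilon\sqrt{1+t-s}$ for all $s\le t$.*
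2. *W.o.p. there is a Lipschitz path $\tilde X=X+O(\varepsilon)$ with $\tilde X'=\Phi(\tilde X)+O(\varepsilon)$ almost everywhere.*
3. *Let $R$ be a set of states. Suppose that $\mathcal Lf\ge\gamma>0$ on $R$, and that $0\le f\le B$ within one jump of $R$. W.o.p., no sojourn in $R$ lasts longer than $p^{0.01}(1+B/\gamma)$.*

Whenever we differentiate a function of the state, we evaluate it along $\tilde X$.

## 3 Cells and a Clock

This section presents the basic component of our networks and builds a clock from it.

A form will be a tuple of *components*, and $Q$ will be the product of their ranges. In the blank form every numerical component is 0. We use capital letters for components and lower-case letters for their population averages. We write $\|x+iy\|=|x|+|y|$.

We describe reactions by *rules*. Under a rule of rate $k$, each molecule, at rate $k$, picks a uniformly random other molecule as its *partner* and performs an update. Updates may be random, with rational probabilities, so a rule abbreviates finitely many reactions. To *set a component to* $s$, where $\|s\|\le1$, is to give it a random value in $\{0,\pm1,\pm i\}$ with mean $s$. The value is real if $s$ is real, and it is $s$ itself if $s$ lies in this set.

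Fix a small rational $\eta>0$, and assume that $\delta_1+\delta_2\le\eta$. We include a rule of rate $\eta$ that imitates a leak. A *scramble* is a leak or an application of this rule, and a *reset* is a scramble or a decay. Each molecule is thus scrambled at rate at least $\eta$ and reset at a rate $\delta\in[\eta,2\eta]$. Let $\lambda=1+\delta$.

*Notation.* The constants in $O^*(\cdot)$ depend only on the numbers of components and rules, and not on $\eta$. The letter $\zeta$ denotes quantities that are $O^*(\sqrt\eta)$, possibly different at different occurrences. We choose $\eta$ last, so that each of the finitely many such quantities below is less than $1/1000$.

A *cell* is a component $Z$ with range $\{0,\pm1\}$ (a *real* cell) or $\{0,\pm1,\pm i\}$ (a *complex* cell), governed by the following rules.

- *Recruit* (rate 1). If $Z=0$, it takes the partner's value. If $Z$ is the negative of the partner's value, it becomes 0.
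- *Melt* (rate 3). If the partner satisfies the cell's *melting condition*, $Z$ becomes 0.
- *Write* (any number $j\ge0$ of rules, each of rate $\eta$). $Z$ is overwritten.

Let $b$ be the fraction of molecules with $Z=0$, and let $u$ be the fraction satisfying the melting condition. The *field* $h$ is the sum, over the write rules, of the mean value written when the molecule and its partner are drawn independently. The average $z=x+iy$ satisfies
$$z'=az+\eta h+O(\varepsilon),\qquad a=b-3u-j\eta-\delta. \tag{3.1}$$
The coefficient $a$ is real, so the fault rates do not turn $z$.

**Lemma 3.1 (freezing lemma).** *W.o.p. the following holds. Suppose that $u\le\zeta$ and $\operatorname{Re}(\bar zh)=O(\varepsilon^2|z|)$ on an interval that begins after time $p^{0.01}$. Then $\|z\|\ge1-\zeta$ on this interval, except during its first $p^{0.06}$ time units.*

*Proof.* Let $q_v$ be the fraction of molecules with $Z=v$, and let
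$$m=1-b,\qquad d=m-\|z\|,\qquad D=2(q_1q_{-1}+q_iq_{-i}).$$
Since $d=2\min(q_1,q_{-1})+2\min(q_i,q_{-i})$, we have $d^2/4\le D\le d$. The rules give
$$m'=(b-3u)m-D+O^*(\eta),\qquad \|z\|'=(b-3u)\|z\|+O^*(\eta). \tag{3.2}$$
Since $b\le1-d$, we get $d'\le d(1-5d/4)+O^*(\eta)$. Hence $d\le0.85$ after a bounded time, whatever $u$ and $h$ are. From then on,
$$\|z\|\le\tfrac1{20}\ \text{ and }\ u\le\zeta\quad\Longrightarrow\quad a\ge\tfrac1{20}. \tag{3.3}$$

Let $R$ be the set of states with $|z|\le p^{-0.48}$, $a\ge0$, and $\operatorname{Re}(\bar zh)\ge-p^{-1.4}$. Scrambles give $z$ quadratic variation at rate at least $c/p$, so $\mathcal L|z|^2\ge c/p$ on $R$. By Lemma 2.1(3) and (3.3), $|z|$ exceeds $p^{-0.48}$ within time $O(p^{0.05})$ of the start of the interval.

This value is much larger than $\varepsilon$, and $|z|'\ge|z|/20-O(\varepsilon)$ while $|z|\le1/30$. Thus $|z|$ reaches $1/30$ in a further time $O(\log p)$ and stays at least that large.

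Now $r=\|z\|/m$ satisfies
$$r'/r=D/m+O^*(\eta)\ge(1-r)^2/120-O^*(\eta).$$
After a bounded time, $1-r\le\zeta$, whence $D\le\zeta$. Then (3.2) gives $m'\ge m(1-m)-\zeta$, with $m\ge1/30$. After another bounded time, $m\ge1-\zeta$, and so $\|z\|\ge1-\zeta$. ∎

The *clock* is a complex cell $Z$ that never melts, together with components $V,W\in\{0,\pm1\}$. Marking the partner's components with hats, its additional rules are
$$V:=\operatorname{Re}Z\cdot\operatorname{Im}\hat Z,\qquad W:=V\hat V,\qquad Z:=iW\hat Z.$$
The first two have rate 1, and the third is the write rule. Since $h=iwz$, the freezing lemma applies. Thereafter $|z|\ge1/2$, and the angle $\theta$ of $z$, lifted to $\mathbb R$, satisfies
$$\theta'=\eta w+O(\varepsilon),\quad v'=xy-\lambda v+O(\varepsilon),\quad w'=v^2-\lambda w+O(\varepsilon). \tag{3.4}$$

*Dwell* $k$ runs from the first time that $\theta$ reaches $k\pi/2-\eta$ to the first time that it reaches $k\pi/2+\eta$. The intervals between dwells are *transits*. A *round* runs from the start of a dwell $4r$ to the start of dwell $4r+4$. We consider only dwells and rounds that begin after time $\sqrt p$.

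**Lemma 3.2.** *W.o.p. the clock keeps advancing, every dwell lasts between $p^{0.2}$ and $p^{0.4}$, and every transit lasts $O(1)$. During dwell $k$, all but a fraction $\zeta$ of the molecules have clock value $i^k$. During the next transit, all but a fraction $\zeta$ have clock value $i^k$ or $i^{k+1}$.*

*Proof.* Let $\Delta$ be the distance from $\theta$ to the nearest multiple of $\pi/2$, and let $\rho=p^{-0.32}$.

We first prove the upper bounds. The process $\Theta=\theta+(\eta/\lambda)w$ satisfies
$$\mathcal L\Theta=(\eta/\lambda)v^2+O(1/p).$$
By (3.4), after an initial transient we have $w\ge-O(\varepsilon)$ and
$$w(t)=e^{-\lambda(t-s)}w(s)+\int_s^te^{-\lambda(t-r)}v(r)^2\,dr+O(\varepsilon).$$
Applying Lemma 2.1(1) to $\Theta$, we obtain, for $t-s\le p$,
$$\theta(t)-\theta(s)\ge\frac\eta\lambda\int_s^t\bigl(1-e^{-\lambda(t-r)}\bigr)v(r)^2\,dr-O\bigl(\varepsilon\sqrt{1+t-s}\bigr).$$

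Suppose that $\Delta\ge\Delta_0\ge\rho/4$ on $[s,t]$. Then $xy$ has constant sign there, and $|xy|\ge c\Delta_0$. On any unit subinterval, integrate the equation for $v$ against a fixed smooth nonnegative bump function. Integration by parts and the Cauchy–Schwarz inequality show that $\int v^2\ge c\Delta_0^2$ on that subinterval. Since $\varepsilon^2/\Delta_0^2=o(\rho)$, the arithmetic-geometric mean inequality now gives
$$\theta(t)-\theta(s)\ge c\Delta_0^2\max(t-s-2,\,0)-o(\rho). \tag{3.5}$$

Thus, from a point with $\Delta=\Delta_1\ge\rho$, the angle advances by $\Delta_1/2$ within time $O(1/\Delta_1)$, and it falls back by only $o(\rho)$ meanwhile. Summing geometric series, it passes from $k\pi/2+\rho$ to $(k+1)\pi/2-\rho$ in time $O(1/\rho)$, and each transit takes time $O(1)$. Also, after reaching $k\pi/2-\rho$, it never returns to $k\pi/2-2\rho$.

It remains to bound a stay in the band $|\theta-k\pi/2|\le2\rho$. After time $O(\log p)$ there, (3.4) gives $|w|\le\rho$. Then $Y=\Theta-k\pi/2+3\rho$ lies in $[0,6\rho]$. A scramble chooses $W$ independently of $Z$, so $Y$ has quadratic variation at rate at least $c/p$. Hence
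$$\mathcal L(Y^2)\ge c/p-O(\rho/p).$$
By Lemma 2.1(3), the stay lasts $O(p^{1.01}\rho^2)=O(p^{0.37})$. This proves the upper bounds.

For the lower bound, let $K$ be a large constant, and consider the conditions
$$|v|\le2\Delta+K\varepsilon,\qquad |w|\le8\Delta^2+10K\varepsilon. \tag{3.6}$$
They hold when $\Delta=\pi/4$, which occurs before time $\sqrt p$. We check that they are invariant. If both hold and the first is an equality, then (3.4) gives
$$|v|'\le-\Delta-K\varepsilon+O(\varepsilon)<-16\eta\Delta^2-20\eta K\varepsilon-O(\varepsilon)\le(2\Delta)'.$$
If the second is an equality, then $v^2\le4\Delta^2+4K\varepsilon$ gives
$$|w|'\le-4\Delta^2-6K\varepsilon+O(\varepsilon)<-128\eta\Delta^2-160\eta K\varepsilon-O(\varepsilon)\le(8\Delta^2)'.$$
So (3.6) persists. It implies that $\theta'=O(\varepsilon)$ while $\Delta\le\sqrt\varepsilon$, so each dwell lasts at least $c/\sqrt\varepsilon\ge p^{0.2}$.

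The assertions about clock values follow from $\|z\|\ge1-\zeta$ and the location of $\theta$. ∎

We also need a slower signal. The *timer* is a complex cell that never melts and has no write rule.

**Lemma 3.3.** *W.o.p., after time $\sqrt p$, the timer has $\|z\|\ge1-\zeta$, and its angle varies by $O(p^{-0.09})$ in each round. Its angle comes within $0.1$ of the bisector of each quadrant at least once in every $O(p^{1.01})$ time units.*

*Proof.* The first sentence follows from the freezing lemma, (3.1), and Lemma 3.2. Off a fixed arc, the angle $\theta$ is a smooth single-valued function of $z$. It has drift $O(1/p)$ and quadratic variation at rate at least $c/p$. Hence $\mathcal Le^{K\theta}\ge c/p$ for a large constant $K$, and Lemma 2.1(3) applies. ∎

## 4 Memory

This section uses cells to simulate Turing machines in space $O(\log p)$.

A cell of *class* $k\in\mathbb Z/4\mathbb Z$ melts when the partner's clock value is $i^k$. It receives data through *lines*. A line is specified by a *condition* $\varphi$ on forms and a *source* $S:Q\to\mathbb C$ with $\|S\|\le1$. Real cells have real sources. Each line has two components of its own.

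- Its *gate* $G$ is a real cell with no write rule. It melts unless the partner has clock value $i^k$ and satisfies $\varphi$.
- Its *buffer* $W\in\{0,\pm1,\pm i\}$ is set to $G\hat S$ at rate 1. For a line of a real cell, its range is $\{0,\pm1\}$.

The line contributes the write rule $Z:=G\hat W$. Its share of the field is therefore $gw$, where
$$w'=gs-\lambda w+O(\varepsilon). \tag{4.1}$$

Each dwell $k$ determines two periods for a cell of that class.

- The *writing period* runs from $p^{0.1}$ after the start of dwell $k$ to the end of dwell $k+1$.
- The *holding period* runs from $p^{0.1}$ after the start of dwell $k+1$ to the end of dwell $k+3$.

A writing period of class $k$ is contained in holding periods of classes $k-1$ and $k-2$. A cell is *settled* if, throughout its holding period, $\|z\|\ge1-\zeta$ and the angle of $z$ varies by $O(p^{-0.09})$. A settled real cell represents a bit, which is held by all but a fraction $\zeta$ of the molecules. The *slope* of $x+iy$ is $y/x$.

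**Lemma 4.1 (writing lemma).** *W.o.p. the following hold for every dwell $k$ and every cell of class $k$.*

1. *The cell is settled, whatever its sources and conditions do.*
2. *Suppose that, throughout the writing period, the condition of one line holds for all but a fraction $\zeta$ of the molecules, and the condition of each other line holds for at most a fraction $\zeta$. Suppose also that this line has $\operatorname{Re}s\ge1/100$, with the slope of $s$ in $[\alpha,\beta]\subseteq[-1,1]$, throughout that period. Then, during the holding period, $x>0$ and the slope of $z$ is within $O(p^{-0.09})$ of $[\alpha,\beta]$. The same holds with $s$ and $z$ both negated.*

*Proof.*

1. From the start of dwell $k+1$ to the end of dwell $k+3$, the cell has $u\le\zeta$, and each of its gates has $a\le-1$. After time $O(\log p)$, (3.1) and (4.1) give $g,w=O(\varepsilon)$ for every line. Thus $h=O(\varepsilon^2)$, and the freezing lemma applies. The angle then has speed $O(\varepsilon)$ for a time $O(p^{0.4})$. The $\zeta$ obtained here depends only on the accuracy of the clock, so these errors do not accumulate from cell to cell.

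2. The other gates have $a\le-1$, so after time $O(\log p)$ their lines contribute $O(\varepsilon)$ to the field. By the freezing lemma, the selected gate reaches $|g|\ge1-\zeta$ and remains there until dwell $k$ ends. Negating $g$ and $w$ if necessary, assume that $g>0$. The transit has bounded length, and after it the gate has $a\le-1$. Hence $g\ge-O(\varepsilon)$ for the rest of the writing period.

   Let $\Gamma$ be the convex cone $\{x\ge0,\ \alpha x\le y\le\beta x\}$. Solving (4.1) shows that $w$, and hence $h$, is within $O(\varepsilon)$ of $\Gamma$ from $2p^{0.1}$ after the start of dwell $k$ to the end of the writing period. Moreover, $\operatorname{Re}h\ge c$ from that time until dwell $k$ ends.

   During dwell $k$ the cell's coefficient $a$ is bounded and at most $-1$, so $x\ge c$ after a further bounded time. While $x\ge c$, the slope $\sigma=y/x$ satisfies
   $$\sigma'=\eta(\operatorname{Im}h-\sigma\operatorname{Re}h)/x+O(\varepsilon).$$
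   Its distance $e$ from $[\alpha,\beta]$ therefore satisfies
   $$e'\le-\eta e\operatorname{Re}h/x+O(\varepsilon).$$
   Thus $e=O(\varepsilon)$ when dwell $k$ ends. Afterward $e$ grows at rate $O(\varepsilon)$, as long as $x\ge c$.

   To see that $x$ does stay bounded below, note that $x'\ge ax-O(\varepsilon)$. The transit reduces $x$ by at most a constant factor. After the transit, if $x\le1/50$ and $|\sigma|\le1.1$, then (3.3) gives $a\ge1/20$, so $x$ increases. Hence $x\ge c$ and $e=O(p^{-0.09})$ until the writing period ends. Part 1 covers the rest of the holding period. ∎

We now implement a finite controller with finitely many stacks. Class 2 contains real cells encoding the controller's state, with every bit pattern encoding some state. It also contains one complex cell, a *register*, for each stack. Class 0 contains the following cells, each with one unconditional line:

- a copy of each class 2 cell;
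- for each register, a real cell whose source is the register's imaginary part;
- two real cells whose sources are the real and imaginary parts of the timer.

The controller may also read the *sensors* of Section 5, which are settled on the same schedule as class 0.

Each state bit has one unconditional line. Its source is the next value of that bit, computed from the partner's class 0 bits and sensors. Each register has the six lines below, where $d=\pm1$ and $x+iy$ stands for the value of its class 0 copy. The condition of a line is that the partner's class 0 bits and sensors call for that operation.

| Operation | Source | New slope |
|---|---|---|
| clear | $1$ | $0$ |
| keep | $x+iy$ | $\sigma$ |
| push $d$ | $(x+i(y/4+dx/2))/4$ | $\sigma/4+d/2$ |
| pop $d$ | $(x+i(4y-2dx))/4$ | $4\sigma-2d$ |

**Corollary 4.2.** *W.o.p., in every round after the first, the controller makes the correct transition on the bits that it reads. Each register behaves as an error-free stack for $0.04\log p$ rounds after it is cleared.*

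*Proof.* The first assertion follows from the writing lemma. For the second, encode the word $d_1d_2\cdots$, top first, by the slope $\sum_j2d_j4^{-j}$. This has absolute value at most $2/3$. For a nonempty word it has sign $d_1$ and absolute value at least $1/3$. The table gives the correct operations on this encoding.

As long as the error in the slope is $o(1)$, a settled register has $x\ge1/2$, and it has $|y|\ge1/7$ if the stack is nonempty. The writing lemma therefore applies to copying it, reading its top, and updating it. By induction, the error $t$ rounds after clearing is $O(4^tp^{-0.09})$. This is $O(p^{-0.01})$ in the stated range. ∎

**Corollary 4.3.** *For each Turing machine and constant $K$, there is a controller that w.o.p., whenever it is restarted, simulates the machine from a blank tape for as long as the machine uses at most $K\log p$ space. Each step takes $O(\log p)$ rounds.*

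*Proof.* Several registers operated together form a stack over any fixed alphabet. Choose the alphabet so that the tape, with its head marker and end markers, has at most $0.01\log p$ symbols. Move the tape back and forth between two stacks without pause, clearing each stack just before filling it. A bounded number of these sweeps performs one step. Every symbol is read within $0.02\log p+O(1)$ rounds of the last clearing of its stack. ∎

## 5 Counting Molecules

This section constructs random bits whose means determine the census exactly.

The *sensors* are real cells named $\mathrm{coin}$, $*$, and, for each label $\ell$, both $\ell$ and $\ell'$. They melt when the partner's clock value is 1. One recruit rule updates all of them at once, as does one melt rule.

Each molecule also has the following components:

- twelve *tags* $T_1,\dots,T_{12}\in\{0,\pm1\}$, which change only at resets;
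- a *counter* in $\{0,\dots,23,\mathrm{idle}\}$, which is idle in the blank form;
- an *accumulator* $\xi_s\in\{0,\pm1\}$ for each sensor $s\ne\mathrm{coin}$.

At rate 1, a molecule whose counter is in $\{0,\dots,22\}$ takes a *step*, in which it inspects a partner and increments its counter. Write $T_k[j]$ for tag $k$ of the partner in step $j$, and $[\![\varphi]\!]$ for the truth value of $\varphi$. Step 1 overwrites each accumulator, and each later step multiplies it by one factor, so that a complete *run* of 23 steps computes
$$\begin{aligned}
\xi_*&=\Pi\cdot T_{11}[21]\cdot T_{11}[22]\,T_{12}[22]\cdot T_{12}[23],\\
\xi_\ell&=\Pi\cdot T_{11}[21]\,T_{12}[21]\cdot[\![\text{partner 22 has label }\ell]\!]\cdot T_{11}[23]\,T_{12}[23],\\
\xi_{\ell'}&=[\![\text{the molecule itself has label }\ell]\!]\cdot\xi_*,
\end{aligned}$$
where
$$\Pi=\prod_{k=1}^{10}T_k[2k-1]\,T_k[2k].$$

The sensors share one write rule, *donation*. If the partner (the *donor*) has counter 23, then each sensor $s\neq\mathrm{coin}$ of the molecule (the *receiver*) becomes a random sign whose mean is the donor's $\xi_s$, and the donor becomes idle. Otherwise these sensors receive fair signs. The coin always receives a fair sign.

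Intuitively, $\xi_\ell$ detects meeting the same molecule twice, and $\xi_*$ detects meeting it three times. Both require that molecule to avoid resets over the same interval, so the fault rates cancel from their ratio. The factor $\Pi$ makes the signals so weak that the sensors respond to them linearly.

Consider a round that begins at time $\tau$. Let $\tau'$ be the end of its last dwell or $\tau+\sqrt p$, whichever is earlier. The *reading* $B_s$ is the sign of the average of sensor $s$ just before $\tau'$.

**Lemma 5.1 (counting lemma).** *W.o.p. the following hold in every round.*

1. *Every sensor is settled.*
2. *Conditioned on the history up to $\tau$, the law of $B_{\mathrm{coin}}$ is within a negligible distance of a fair sign. There is a number $\chi\ge p^{-17}$, determined by this history, such that under the same conditioning*
$$\mathbb EB_*=\chi+O(p^{-23}),\qquad \mathbb E(B_\ell+B_{\ell'})=n_\ell\,\chi+O(p^{-23})\quad(\ell\in\Sigma).$$

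*Proof.* Consider the conditional probability, given the history, that a conclusion of Section 3 fails. By Doob's maximal inequality, w.o.p. it is negligible at all times. Fix a history up to $\tau$ for which it is negligible. All probabilities below are conditioned on this history. Realize the rules and faults by independent Poisson processes.

*Step 1: The sensors compute one monotone function.* Let the *schedule* $\mathcal S$ consist of the following data after $\tau$:

- the time, molecule, and kind of each reset;
- all applications of the clock's rules, and the values that scrambles give to the clock's three components;
- the times and participants of the sensors' recruit and melt rules;
- the times and receivers of donations.

The schedule determines the clock's trajectory, and hence $\tau'$.

Let $\tau_1=\tau+2p^{0.1}$, and call every molecule *tainted* at time $\tau_1$. A molecule loses its taint when it is reset, receives a donation, or has its sensors melted. It acquires taint when it applies the sensors' recruit rule with a tainted partner. The sensors of an untainted molecule do not depend on the sensor values at $\tau_1$.

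Call $\mathcal S$ *regular* if the conclusions of Lemma 3.2 hold in this round and the following hold.

- (a) There are at most $p^2$ donations in $[\tau,\tau']$.
- (b) Every molecule is reset in each half of $[\tau,\tau_1]$.
- (c) No molecule is tainted at the end of the round's first dwell.
- (d) For each $t\in[\tau_1,\tau']$, there are $O(p)$ donations in $[t-2,t]$. For each of the intervals $[t-3,t-2]$ and $[t-2,t-1]$, at least $cp$ molecules have a scramble in that interval as their last reset before $t$.

Conditions (a), (b), and (d) hold w.o.p. by Chernoff and union bounds. During the first dwell, a set of $j$ tainted molecules grows at rate at most $j$ and shrinks at rate at least $2j$. Its expected size decays exponentially, so (c) also holds w.o.p.

Given $\mathcal S$, run a sensor from the all-zero configuration at $\tau_1$, and let $F$ be its reading. This is a function of the subsequent donated signs and the values assigned to that sensor by scrambles. The recruit rule maps $(Z,\hat Z)$ to $\operatorname{sign}(Z+\hat Z)$, so $F$ is odd and nondecreasing. When $\mathcal S$ is regular, every $B_s$ is this same function of its own inputs.

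Average $F$ over the scrambled values to get an odd nondecreasing function $f$ of the donated signs. Let $I_e\ge0$ be the linear coefficient of donation $e$ in the multilinear expansion of $f$.

The coin has field 0, so it is settled w.o.p. by the freezing lemma. Its inputs are symmetric and $F$ is odd. This proves the assertions about the coin.

*Step 2: The response is linear.* Enlarge $\mathcal S$ to $\mathcal S^+$ by revealing the donors, the times of each molecule's step rule, and the values that scrambles give to counters. Do not reveal the partners in the steps. Assume that $\mathcal S$ is regular, and consider only donations after $\tau_1$.

Call a donation *clean* if it delivers a complete run begun by a scramble that set the donor's counter to 0. Any other donation delivers either a fair sign or a sign whose mean contains an independent symmetric factor, namely a scrambled accumulator.

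By (b), all tags inspected in the runs of clean donations come from resets after $\tau$. Given $\mathcal S^+$, the tag values assigned by these resets are independent and symmetric. Hoeffding's inequality shows that w.o.p., at each step of each of these runs, the average of each tag over the $p-1$ possible partners has absolute value at most $\varepsilon$.

Condition also on such tag values. Each run is donated at most once, and partners are chosen independently. Hence the signs donated to a fixed sensor $s$ are now independent of one another and of its scrambled values. Because of $\Pi$, their means $\mu_{s,e}$ satisfy
$$|\mu_{s,e}|\le\varepsilon^{20}=p^{-9.8}.$$
Their joint law has density at most $(1+p^{-9.8})^{p^2}\le2$ with respect to fair signs. Since the coin is settled w.o.p., it follows from (c) that sensor $s$ is too. This proves part 1.

The expansion of $f$ has no terms of even degree, and its coefficients have absolute value at most 1. Its terms of degree at least 3 therefore contribute $O((p^2p^{-9.8})^3)=O(p^{-23})$ to the mean. Averaging over the tags gives
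$$\mathbb E[B_s\mid\mathcal S^+]=\sum_eI_e\,\mathbb E[\mu_{s,e}\mid\mathcal S^+]+O(p^{-23}). \tag{5.1}$$

*Step 3: The ratio is exact.* Consider a clean donation $e$ whose steps occur at times $t_1<\dots<t_{23}$. Let $N(s,t)$ count the molecules, other than the donor, whose last reset before $t$ is a scramble preceding $s$.

Two inspections of a tag have mean product $2/3$ if they see the result of the same scramble, and mean product 0 otherwise. Hence
$$\omega_e:=\mathbb E[\mu_{*,e}\mid\mathcal S^+]=\Bigl(\frac23\Bigr)^{12}\frac{N(t_{21},t_{23})}{(p-1)^3}\prod_{k=1}^{10}\frac{N(t_{2k-1},t_{2k})}{(p-1)^2}.$$
For $\xi_*$, partner 22 must coincide with partners 21 and 23. For $\xi_\ell$, it may be any molecule with label $\ell$ other than the donor. Writing $\iota=[\![\text{the donor has label }\ell]\!]$, we thus have
$$\mathbb E[\mu_{\ell,e}\mid\mathcal S^+]=(n_\ell-\iota)\,\omega_e,\qquad \mathbb E[\mu_{\ell',e}\mid\mathcal S^+]=\iota\,\omega_e.$$
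Put $\omega_e=0$ for donations that are not clean. By (5.1), the two equations in part 2 hold with
$$\chi=\mathbb E\Bigl[[\![\mathcal S\text{ is regular}]\!]\sum_eI_e\omega_e\Bigr].$$

*Step 4: The gain is not too small.* Fix a regular schedule and a donation $e$ at time $t$. By (d), with probability at least $c$, all of the following happen:

- the donor's last reset is a scramble in $[t-2,t-1]$ that sets its counter to 0;
- the donor completes 23 steps before $t$;
- no other donation in $[t-2,t)$ has this donor.

In that case (d) makes every factor $N(\cdot,\cdot)$ at least $cp$. Thus
$$\mathbb E[\omega_e\mid\mathcal S]\ge cp^{-12}. \tag{5.2}$$

It remains to bound $\mathbb E\sum_eI_e$ from below. Give the sensor fair donated signs. For a molecule $j$ and a time $t$, let $J(j,t)\ge0$ be half the difference in $\mathbb E[F\mid\mathcal S]$ between forcing the sensor of $j$ to $+1$ and forcing it to $-1$ just after $t$. A donation $e$ to $j$ at $t$ has $I_e=J(j,t)$.

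We use the Mecke formula [14]. It states that, for a Poisson process $P$ of intensity $\nu$ and a nonnegative function $\psi$,
$$\mathbb E\sum_{e\in P}\psi(e,P)=\int\mathbb E\,\psi(e,P\cup\{e\})\,d\nu(e).$$
Donations are independent of the rest of the schedule, and inserting one at $(j,t)$ does not change $J(j,t)$. Hence
$$\mathbb E\sum_eI_e=\eta\,\mathbb E\int_{\tau_1}^{\tau'}\sum_jJ(j,t)\,dt. \tag{5.3}$$

The Efron–Stein inequality [6] bounds the variance of a function of independent inputs by the sum of its expected variances in the individual inputs. Since $F$ is monotone with values in $[-1,1]$, it gives
$$\operatorname{Var}(F\mid\mathcal S)\le\sum_{(j,t)}J(j,t),$$
where the sum is over all donations and scrambles in $(\tau_1,\tau')$. The left side has expectation $1-o(1)$, because $F$ is odd and the coin is settled w.o.p.

Each $J(j,\cdot)$ is constant between consecutive events of the schedule. These events have total rate $O(p)$, so with probability $1-o(1)$ no two of them in $[\tau,\tau+\sqrt p]$ are within $p^{-4}$ of each other. For a regular schedule, $\tau'$ is itself such an event. Therefore, with probability $1-o(1)$, the integral in (5.3) is at least $p^{-4}\operatorname{Var}(F\mid\mathcal S)$. This gives $\mathbb E\sum_eI_e\ge cp^{-4}$.

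Irregular schedules contribute negligibly to this expectation, since $\sum_eI_e$ is at most the Poisson number of donations in $[\tau,\tau+\sqrt p]$. With (5.2), we conclude that $\chi\ge cp^{-16}\ge p^{-17}$. ∎

## 6 Programmed Phase Transitions

We now combine the preceding sections to prove our main theorem.

**Theorem 6.1.** *For each finite set $\Sigma$ of labels and each $A\subseteq\mathbb N^\Sigma$, the following are equivalent.*

1. *$A\in\mathrm{BPL}$.*
2. *There are a network and a number $\eta>0$ such that the network decides $A$, with the same constants $C,c,p_0$, at all leak and decay rates satisfying $\delta_1+\delta_2\le\eta$.*
3. *Some network decides $A$ at some rational fault rates, possibly zero.*

*Proof.* Clearly (2) implies (3).

Assume (3). A state fits in $O(\log p)$ bits. Taking $C$ to be an integer, divide $[0,p^C]$ into $p^{2C+3}$ equal slots. Start with all molecules blank. In each slot perform at most one event, with probability equal to its rate times the slot length, rounded to $O(\log p)$ bits. The total event rate is $O(p)$, so this simulation has total variation error $O(1/p)$. Its final majority color decides $A$ for large $p$, and the other inputs can be tabulated. This proves (1).

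Now assume (1). We describe a controller that recovers from an arbitrary initial state. It has an output bit, a detector of *ticks*, and two simulated Turing machines with separate stacks, the *worker* and the *supervisor*. Either machine may request the sensor readings of the next round. Such a request is determined by the history at the start of that round, so the counting lemma applies to the requested readings.

*Ticks.* By the writing lemma and Lemma 3.3, the two timer bits name a quadrant within angle $0.1$ of the timer. They name the correct quadrant when the timer is near its bisector. The controller remembers one quadrant. On reading the opposite quadrant, it declares a tick and remembers that one instead.

Between consecutive ticks the timer turns by at least 1. Lemmas 3.2 and 3.3 therefore imply that consecutive ticks are at least $p^{0.08}$ and at most $O(p^{0.81})$ rounds apart. The latter bound also holds for the wait until the first tick.

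To *measure* $k$, a machine repeatedly increments a binary counter from one tick to the next, and lets $k$ be the counter's length. Each increment takes $O(\log^2p)$ rounds, so
$$p^{0.07}\le2^k\le p. \tag{6.1}$$

*The worker.* When restarted, the worker does the following.

1. It measures $k$ and sets $P=2^{15k}$. Thus $p\le P\le p^{15}$.
2. It requests $N=P^{70}$ rounds of readings, and forms the sum $U_s$ of the readings of each sensor $s$.
3. It takes $n_\ell$ to be the integer nearest to $(U_\ell+U_{\ell'})/U_*$.
4. Using the coin, it runs the BPL machine $P$ times on this census. It represents the input head by a binary counter.
5. It writes the majority answer to the output bit and halts.

Let $\bar\chi\ge p^{-17}$ be the average of $\chi$ over the $N$ requested rounds. By Azuma's inequality, w.o.p. each $U_s$ is within $N^{2/3}$ of the sum of its conditional means. Since $N^{-1/3}\le p^{-23}$, the counting lemma gives
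$$\frac{U_\ell+U_{\ell'}}{U_*}=\frac{n_\ell\bar\chi+O(p^{-23})}{\bar\chi+O(p^{-23})}=n_\ell+O(p^{-5}).$$
So step 3 is exact. The coin tosses are within negligible distance of independent fair ones, so step 4 is correct w.o.p.

By a union bound, w.o.p. every restarted worker that finishes writes the correct answer. It uses space $O(\log p)$ and at most $p^D$ rounds, for a constant $D$.

*The supervisor.* Fix an integer $L$ with $0.07L\ge D+1$. The controller restarts the supervisor at every second tick, and we call the interval between these restarts a *cycle*. The supervisor measures $k$ and then tosses $Lk$ coins. If all are $+1$, it restarts the worker. It finishes before the cycle ends.

Every restart clears the stacks concerned, so their earlier contents do not matter. By (6.1), each cycle restarts the worker with conditional probability between $p^{-L}/2$ and $2p^{-D-1}$. A restarted worker is therefore interrupted with probability $O(1/p)$.

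Hence each block of $p^{L+1}+p^D$ cycles contains a restart followed by a completed computation, with conditional probability at least $1/2$. W.o.p. this happens in one of the first $p$ blocks, and thus before time $p^{L+4}$. From then on the output bit is correct.

*Colors.* Let $O_2$ be the class 2 cell holding the output bit, with $+1$ meaning acceptance, and let $O_0$ be its class 0 copy. Add a class 3 copy $O_3$ of $O_2$ and a class 1 copy $O_1$ of $O_0$. Color a form red if its clock value is $i^k$ and $O_{k+2}=+1$, with subscripts modulo 4. Color all other forms blue.

A holding period of class $k+2$ covers dwell $k$ and both adjacent transits. So, once the output bit has been correct for three rounds, all but a fraction $\zeta$ of the molecules have the correct color at all times.

Let $C=L+5$. We have shown that the colors are correct w.o.p. at time $p^C$, uniformly over initial states and fault rates. For $t>p^C$, apply the Markov property at time $t-p^C$. This proves (2). ∎

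The construction is effective, given the BPL machine and its resource bounds. In particular, the requirements on $\eta$ are explicit inequalities involving only the numbers of components and rules.

With one label, Theorem 6.1 says that a faulty network can switch between red and blue when a single molecule is added. It can do so infinitely often, in any pattern computable in randomized logarithmic space.

## 7 Implications for Verification

This section applies Theorem 6.1 to the methods of verification discussed in [15], and then examines two limits of the theorem.

### 7.1 Differential Equations

Irreducibility gives a network a unique stationary distribution at each population. It does not give these distributions a large-population limit.

**Corollary 7.1.** *There is a network with one label and a fixed positive leak rate whose stationary distribution at population $p$ gives probability $1-o(1)$ to the following event: at least 99% of the molecules are red if $p$ is prime, and at least 99% are blue if $p$ is composite. In particular, the stationary laws of its concentration vector do not converge as $p\to\infty$.*

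*Proof.* Trial division decides primality in space $O(\log p)$. Apply Theorem 6.1 with $\delta_1=\eta$, and draw the initial state from the stationary distribution. ∎

This network has the same differential equations at every population, so they cannot predict its long-run color. Yet none of its species is rare.

### 7.2 Model Checking and Theorem Proving

For an irreducible network with one label, call $p$ *red* if the stationary expected fraction of red molecules exceeds $1/2$, and *blue* otherwise.

**Corollary 7.2.** *From a Turing machine $M$ one can compute a network with one label, together with a positive rational leak rate, such that all large populations are red if $M$ halts and all large populations are blue otherwise. For these networks, the eventual color is undecidable, and the last change of color has no computable upper bound.*

*Proof.* Apply Theorem 6.1 to $\{p: M\text{ halts within }\log p\text{ steps}\}$. The color of any one population is computable by rational linear algebra. A computable bound on the last change would therefore decide whether $M$ halts. ∎

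Thus leaks do not restore a population cutoff for model checking. Also, since nonhalting is not computably enumerable, every sound, effectively axiomatized proof system fails to prove some true assertion that such a network is eventually blue.

### 7.3 Limits of Fault Tolerance

Call leaks *steered* if an adversary chooses the distribution of the new form as a function of the time and the current state. Robustness against steered leaks rules out all but finitely many phase transitions.

**Proposition 7.3.** *Let $|\Sigma|=1$ and $\delta_1>0$. If a network decides $A$, with the same constants, under every steering of its leaks, then $A$ is finite or cofinite.*

*Proof.* Start with all molecules blank, and let $\phi(t)$ solve $\phi'=\Phi(\phi)$ from this state. Let $K$ exceed the Lipschitz constant of $\Phi$ by at least 1. The adversary adds $-(K/\delta_1)(X-\phi(t))$ to the uniform distribution whenever the result is a probability vector. This is so whenever $X$ is within a fixed distance of $\phi(t)$.

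The proof of Lemma 2.1(2) then gives, in the Euclidean norm,
$$|\tilde X-\phi|'\le-|\tilde X-\phi|+O(\varepsilon).$$
So at time $(p+1)^C$, the systems with populations $p$ and $p+1$ are w.o.p. both within $O(\varepsilon)$ of the same point. For large $p$ they have the same color. ∎

The time bound in Theorem 6.1 cannot in general be made sublinear.

**Proposition 7.4.** *Fix a network with two labels and a leak rate $\delta_1>0$, and start with all molecules blank. Suppose that at time $t$, with probability at least $2/3$ in each case, 99% of the molecules are red for census $(1,p-1)$ and 99% are blue for census $(0,p)$. Then $t=\Omega(p)$.*

*Proof.* Single out the molecule whose label differs, and observe the counts $N_q$ of the forms of the other $p-1$ molecules. Given the history of these counts, the two systems differ only in the intensities of one-molecule changes $q\to q'$, and there by $O(N_q/p)$. Each such intensity is at least $\delta_1N_q/|Q|$.

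Intensities $\alpha$ and $\beta$ contribute relative entropy at rate at most $(\alpha-\beta)^2/\beta$. The relative entropy of the two observed processes up to time $t$ is therefore $O(t/p)$. Pinsker's inequality gives $t=\Omega(p)$. ∎

## 8 Conclusion

Exact sensitivity to population does not require any reliable molecule. Bulk concentrations can store logarithmically many digits, and their fluctuations carry enough information to recover the population exactly. Small constant rates of uniform leakage and decay therefore leave the polynomial-time power of chemical reaction networks unchanged.

We have not tried to economize on time or species. It would be useful to narrow the gap between our large polynomial and the linear bound of Proposition 7.4, and to find a small irreducible network with infinitely many phase transitions.

Our memory depends on an exact symmetry, namely that the real and imaginary parts of a cell have the same coefficient in (3.1). The fault rates may be unknown, but an arbitrary perturbation of the rate constants would break this symmetry. Proposition 7.3 does not apply to such a perturbation, because its adversary uses feedback. Can an irreducible network have infinitely many population-induced phase transitions throughout an open set of rate constants?

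## Appendix A: Proof of Lemma 2.1

1. Events occur at total rate $O(p)$, and each jump is $O(1/p)$. Hence there is a constant $K$ such that $\exp(\kappa M(t)-K\kappa^2t/p)$ is a supermartingale whenever $|\kappa|\le p$. For $T\ge1$, take $\kappa=\pm c\,p\varepsilon/\sqrt T$ with $c$ small. The maximal inequality gives
$$\Pr\Bigl[\sup_{s\le t\le s+T}|M(t)-M(s)|>\tfrac14\varepsilon\sqrt T\Bigr]\le2e^{-c'p\varepsilon^2}$$
for a constant $c'>0$. Since $p\varepsilon^2=p^{0.02}$, a union bound over integers $s$ and $T$ proves the assertion.

2. Let $M$ be the martingale part of $X$, and let $U(t)=\int_0^te^{-(t-s)}\,dM(s)$. Integration by parts gives
$$U(t)=e^{-t}\bigl(M(t)-M(0)\bigr)+\int_0^te^{-(t-s)}\bigl(M(t)-M(s)\bigr)\,ds,$$
which is $O(\varepsilon)$ by part 1. The path $\tilde X=X-U$ has no jumps, and
$$\tilde X'=\Phi(X)+O(1/p)+U=\Phi(\tilde X)+O(\varepsilon).$$

3. By Dynkin's formula, the expected exit time from $R$ is at most $B/\gamma$ from every state. So the chain leaves $R$ in any interval of length $2(1+B/\gamma)$ with conditional probability at least $1/2$. Iterating this bound and taking a union over integer starting times completes the proof. ∎
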